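# A short convergence proof for a feasible method in nonconvex nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main convergence theorem of Facchinei, Lampariello and Scutari (Math. Program. 164, 2017) for inexact inner convex approximation methods. We keep their assumptions on the problem and on its convex approximations, and we cover all four of their step-size rules. The argument has three features: (i) one descent inequality serves all the rules, (ii) multipliers are found in the unit simplex, so no constraint qualification for the subproblems and no bound on their multipliers has to be established, and (iii) only textbook subdifferential calculus is invoked. A brief additional argument shows, under the same assumptions, that with the diminishing step-size rule every limit point is a Fritz John point, and a KKT point if it satisfies the Mangasarian–Fromovitz condition.

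**Keywords** Feasible method · Inner convex approximation · Nonsmooth optimization · Fritz John conditions · Diminishing step-size

**Mathematics Subject Classification** 90C30 · 90C26 · 65K10

## 1 Introduction

This paper is concerned with the problem

$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & U(x)\triangleq F(x)+H(x)\\
\text{s.t.} & x\in\mathcal X\triangleq\{x\in\mathcal K:\ g_j(x)\le 0,\ j=1,\dots,m\},
\end{array}\tag{P}
$$

where $\mathcal K\subseteq\mathbb R^n$ is closed and convex, $\mathcal X$ is nonempty and closed, and $U$ is coercive on $\mathcal X$. On an open set containing $\mathcal X$, the functions $H$ and $g_j$ are locally Lipschitz and $F$ has a Lipschitz gradient with constant $L$. These hypotheses are in force throughout.

Facchinei, Lampariello and Scutari [7] address (P) by inexactly solving strongly convex subproblems whose feasible sets lie inside $\mathcal X$. Their main result [7, Theorem 1] covers four step-size rules. It says that the iterates are bounded and that their limit points satisfy an asymptotic stationarity condition; for diminishing step-sizes, this is asserted of one limit point only. It also says that the condition implies the KKT conditions under the Mangasarian–Fromovitz Constraint Qualification (MFCQ).

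Inner convex approximations go back to Marks and Wright [11]. Their convergence was analyzed in [2] for smooth problems with a strongly convex objective, and in [3, 10] for schemes that majorize the objective. The precursor [13] of [7] dispenses with that majorization, but treats smooth data and exact subproblem solutions. Later work includes the diminishing step-size method of [6] for smooth problems, the proximal method of [8] for weakly convex problems, and the model-based method of [14]. These papers concern other algorithms or narrower problem classes, and the only proof of the full theorem known to us is the original one.

That proof has two laborious parts. The first is a descent analysis, with a separate argument for the unit step-size. The second is the passage to the KKT conditions, made in three stages: the MFCQ is shown to persist for nearby subproblems, the normal cones of their feasible sets are represented by multipliers, and those multipliers are shown to be bounded.

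We contribute: (a) a single descent inequality for all four rules, sharp enough to include the unit step-size as a limiting case; (b) a replacement of the three stages above by one application of the max rule for convex functions; and (c) the extension of the diminishing step-size result to every limit point, under the assumptions of [7, Theorem 1] alone. In [7, Sect. 4.3], as in [6], a conclusion about every limit point is reached through Hölder continuity of the solution map of the subproblems.

The devices we use are known. The max function in (b) is the classical improvement function, see [5, Sect. 6.1] and [14], and Fritz John conditions are used in [8] to analyze a feasible method without constraint qualifications. The line-search estimate is the usual one [4, 7, 15]. The observation on sequences behind (c) is found in Khanh, Mordukhovich and Tran [9]. What we add is their combination into a shorter proof of a stronger result. No result of [7] is used.

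Section 2 lists the standard facts we need, and Sect. 3 recalls the algorithm. Section 4 contains the assumptions, the theorem with its proof, and the extension (c).

## 2 Background material

We write $\partial f$ for the set of (limiting) subgradients of a locally Lipschitz function $f$. It is the usual subdifferential if $f$ is convex, and $\partial(f_1+f_2)=\nabla f_1+\partial f_2$ if $f_1$ is continuously differentiable [12, Chap. 8]. The normal cone to a convex set $C$ at $u\in C$ is $N_C(u)\triangleq\{\eta:\eta^T(z-u)\le0\ \ \forall z\in C\}$; it is empty for $u\notin C$.

### 2.1 Standard facts

Let $f,f_0,\dots,f_m$ be finite convex functions on an open convex set $\Omega$, let $u\in\Omega$, and let $C$ be convex. The following can be found in [1, Chaps. 3 and 5] and [12, Chaps. 8 and 9].

- **(C1)** On $\Omega$, the map $\partial f$ is nonempty-valued and locally bounded, and it has a closed graph.
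- **(C2)** If $u$ minimizes $f$ on $C\cap\Omega$, then $0\in\partial f(u)+N_C(u)$.
- **(C3)** If $f=\max_j f_j$, then $\partial f(u)$ is the convex hull of the sets $\partial f_j(u)$ with $f_j(u)=f(u)$.
- **(C4)** If $f$ is strongly convex with modulus $c$, i.e. $f-\frac c2\|\cdot\|^2$ is convex, then $f(z)\ge f(u)+\xi^T(z-u)+\frac c2\|z-u\|^2$ for all $z\in\Omega$ and $\xi\in\partial f(u)$. In particular, if $u$ minimizes $f$ on $C\cap\Omega$, then $f(z)\ge f(u)+\frac c2\|z-u\|^2$ on that set.

We also use the descent lemma: if the segment $[x,z]$ lies in $\mathcal X$, then $F(z)\le F(x)+\nabla F(x)^T(z-x)+\frac L2\|z-x\|^2$.

### 2.2 Optimality conditions

Let $\Delta\triangleq\{(\lambda_0,\dots,\lambda_m)\ge0:\sum_j\lambda_j=1\}$. A point $\bar x\in\mathcal X$ is a *Fritz John point* if, for some $\lambda\in\Delta$,

$$
0\in\lambda_0\,\partial U(\bar x)+\sum_{j=1}^m\lambda_j\,\partial g_j(\bar x)+N_{\mathcal K}(\bar x),\qquad \lambda_jg_j(\bar x)=0,\quad j=1,\dots,m. \tag{1}
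$$

It is a *KKT point* if (1) holds with $\lambda_0>0$. After division by $\lambda_0$, this is the stationarity condition [7, (5)].

The *MFCQ* holds at $\bar x$ if $\mu=0$ is the only vector $\mu\ge0$ such that $0\in\sum_{j=1}^m\mu_j\partial g_j(\bar x)+N_{\mathcal K}(\bar x)$ and $\mu_jg_j(\bar x)=0$ for all $j$. This excludes $\lambda_0=0$ in (1). Hence a Fritz John point that satisfies the MFCQ is a KKT point.

## 3 Outline of the method

Let $O_x$ and $O_y$ be open sets containing $\mathcal X$, with $O_x$ convex. Let $\tilde F,\tilde H,\tilde g_j:O_x\times O_y\to\mathbb R$ be approximations of $F,H,g_j$; the symbols $\nabla_1$ and $\partial_1$ refer to their first argument. The subproblem at $y\in\mathcal X$ is

$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & \tilde U(x;y)\triangleq\tilde F(x;y)+\tilde H(x;y)\\
\text{s.t.} & x\in\tilde{\mathcal X}(y)\triangleq\{x\in\mathcal K\cap O_x:\ \tilde g_j(x;y)\le0,\ j=1,\dots,m\}.
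\end{array}
$$

As in [7, Sect. 3], its feasible set is an inner approximation of $\mathcal X$.

**Assumption X** For each $y\in\mathcal X$, the set $\tilde{\mathcal X}(y)$ is closed and convex, and $y\in\tilde{\mathcal X}(y)\subseteq\mathcal X$.

The assumptions of Sect. 4.1 make $\tilde U(\cdot;y)$ strongly convex, so the subproblem has a unique solution $\hat x(y)$.

**Algorithm 1** ([7, AF 1]) Choose $x^0\in\mathcal X$. For $\nu=0,1,\dots$:

- (S.1) Find $v^\nu\in\tilde{\mathcal X}(x^\nu)$ with $\|v^\nu-\hat x(x^\nu)\|\le\varepsilon^\nu$, and put $d^\nu\triangleq v^\nu-x^\nu$.
- (S.2) Choose $\gamma^\nu\in(0,1]$ and put $x^{\nu+1}=x^\nu+\gamma^\nu d^\nu$.

We omit the stopping test, since only infinite sequences are of interest. By Assumption X and induction, each segment $[x^\nu,v^\nu]$ lies in $\mathcal X$, and so all iterates and their limit points are feasible.

For $\bar x\in\mathcal X$, define

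$$
\tilde N(\bar x)\triangleq\{\eta:\ \exists\,\eta^k\to\eta,\ u^k\to\bar x,\ \mathcal X\ni w^k\to\bar x\ \text{ with }\ \eta^k\in N_{\tilde{\mathcal X}(w^k)}(u^k)\}.
$$

The asymptotic stationarity condition [7, (7)] is

$$
0\in\partial U(\bar x)+\tilde N(\bar x). \tag{2}
$$

## 4 The proof in detail

### 4.1 Assumptions and step-size rules

Call an approximation $\tilde h$ *consistent* with $h$ if the following holds: whenever $u^k,w^k\in\mathcal X$ tend to the same point $y$ and $\xi^k\in\partial_1\tilde h(u^k;w^k)$, the sequence $\{\xi^k\}$ is bounded and its limit points belong to $\partial h(y)$. This is the sequential form of conditions H4–H5 and G5–G6 of [7]. The assumptions of that paper then read as follows, with $x$ and $y$ ranging over $\mathcal X$.

**Assumption F** $\tilde F(\cdot;y)$ is strongly convex on $O_x$, with a modulus $c>0$ that does not depend on $y$. The gradient $\nabla_1\tilde F$ exists and is continuous on $O_x\times O_y$, and $\nabla_1\tilde F(y;y)=\nabla F(y)$.

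**Assumption H** $\tilde H(\cdot;y)$ is convex on $O_x$, $\tilde H(y;y)=H(y)$, $H(x)\le\tilde H(x;y)$, and $\tilde H$ is consistent with $H$.

**Assumption G** Each pair $(g_j,\tilde g_j)$ has the properties required of $(H,\tilde H)$. Moreover, $\tilde g_j(u;w)\to g_j(y)$ as $u,w\to y$ within $\mathcal X$.

*Remark 1* We keep Assumption X explicit, whereas [7, Proposition 2] regards it as contained in Assumption G. The inclusion $\tilde{\mathcal X}(y)\subseteq\mathcal X$ does follow if $g_j\le\tilde g_j(\cdot;y)$ is understood on all of $\mathcal K$. Majorization on $\mathcal X$ alone would not keep the iterates feasible, as $\mathcal K=\mathbb R$, $g_1(x)=x^2$, $\tilde g_1\equiv0$ shows. On either reading, Assumption X belongs to the setting of [7] and is used in its proof.

Let $p^\nu\in\nabla F(x^\nu)+\partial_1\tilde H(v^\nu;x^\nu)$. Rules (i) and (ii) below need only hold for some choice of these vectors, which we then fix; for the other rules the choice is arbitrary. A quotient with zero denominator is read as $+\infty$. The four rules of [7, Propositions 3 and 4] are:

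**(i)** *Step-size bounded away from zero.* We have $\inf_\nu\gamma^\nu>0$, $\gamma^\nu L\le c$, and
$$\varepsilon^\nu\le a_1\min\{b^\nu/\|p^\nu\|,\ s^\nu\},$$
where $a_1,b^\nu,s^\nu\ge0$, $\sum_\nu b^\nu<\infty$ and $\sum_\nu(s^\nu)^2<\infty$.

**(ii)** *Diminishing step-size.* We have $\sum_\nu\gamma^\nu=\infty$, $\sum_\nu(\gamma^\nu)^2<\infty$, and, for some $a_1,a_2\ge0$,
$$\varepsilon^\nu\le\gamma^\nu a_1\min\{a_2,\ 1/\|p^\nu\|\}.$$

**(iii)** *Armijo step-size.* We have $\varepsilon^\nu\to0$ and $\tilde U(v^\nu;x^\nu)\le\tilde U(x^\nu;x^\nu)$. For a fixed $\alpha\in(0,1)$, $\gamma^\nu$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$
U(x^\nu+td^\nu)-U(x^\nu)\le\alpha t\,\big[\nabla F(x^\nu)^Td^\nu+\tilde H(v^\nu;x^\nu)-H(x^\nu)\big]. \tag{3}
$$

**(iv)** *Unit step-size.* The function $U$ is strongly convex on $O_x$, $\tilde U(\cdot;y)=U$, $\gamma^\nu=1$, $\varepsilon^\nu\to0$, and $U(v^\nu)\le U(x^\nu)$.

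Every rule implies $\varepsilon^\nu\to0$.

### 4.2 Main convergence result

**Theorem 1** ([7, Theorem 1]) *Suppose that Assumptions X, F, H and G hold, and that Algorithm 1 is run with one of the rules (i)–(iv). Then $\{x^\nu\}$ is well defined and bounded, and:*

*(a) under (i), (iii) or (iv), all its limit points satisfy (2);*

*(b) under (ii), at least one of its limit points satisfies (2);*

*(c) a limit point at which both (2) and the MFCQ hold is a KKT point.*

We begin by putting rule (iv) on the same footing as (i) and (ii). Under (iv), neither the iterates nor the conclusions depend on how $U$ is split into two terms. Letting $c$ be the modulus of $U$, we may therefore take

$$
F=\tilde F(\cdot;y)=\tfrac c2\|\cdot\|^2,\qquad H=\tilde H(\cdot;y)=U-F.
$$

Then $H$ is convex, so Assumptions F and H hold by (C1), and $L=c$. We always use this splitting under (iv). As a result, *under (i), (ii) and (iv) we have $\gamma^\nu L\le c$ for all large $\nu$.*

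The proof rests on two lemmas, one on descent and one on multipliers.

**Lemma 1** *In the setting of Theorem 1, put $e^\nu\triangleq0$ under (iii) and $e^\nu\triangleq\varepsilon^\nu\|p^\nu\|+3c(\varepsilon^\nu)^2$ otherwise. There is $\sigma>0$ such that, for all large $\nu$,*

$$
U(x^{\nu+1})+\sigma\gamma^\nu\|d^\nu\|^2\le U(x^\nu)+\gamma^\nu e^\nu. \tag{4}
$$

*Under (iii), the line search always terminates and $\inf_\nu\gamma^\nu>0$.*

*Proof* Drop the index $\nu$, and write $\hat x\triangleq\hat x(x)$ and $r\triangleq\|\hat x-x\|$. The function

$$
\ell(z)\triangleq\nabla F(x)^T(z-x)+\tilde H(z;x)-H(x)
$$

is convex, with $\ell(x)=0$ and $p\in\partial\ell(v)$. The descent lemma, the bound $H\le\tilde H(\cdot;x)$ and the inequality $\ell(x+td)\le t\ell(v)$ give

$$
U(x+td)-U(x)\le t\Big[\ell(v)+\frac{tL}2\|d\|^2\Big],\qquad t\in[0,1]. \tag{5}
$$

Applying (C4) to $\tilde F(\cdot;x)$ at $x$ gives

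$$
\ell(z)+\frac c2\|z-x\|^2\le\tilde U(z;x)-\tilde U(x;x),\qquad z\in O_x. \tag{6}
$$

*Rules (i), (ii), (iv).* At $z=\hat x$, the right-hand side of (6) is at most $-\frac c2r^2$, by (C4). Thus $\ell(\hat x)\le-cr^2$. Also $\frac34\|d\|^2\le\frac34(r+\varepsilon)^2\le r^2+3\varepsilon^2$, the last inequality being $(r-3\varepsilon)^2\ge0$. Hence

$$
\ell(v)\le\ell(\hat x)+\varepsilon\|p\|\le-cr^2+\varepsilon\|p\|\le-\tfrac34c\|d\|^2+e.
$$

As soon as $\gamma L\le c$, inequality (5) with $t=\gamma$ yields (4) with $\sigma=c/4$.

*Rule (iii).* At $z=v$, the right-hand side of (6) is nonpositive, so $\ell(v)\le-\frac c2\|d\|^2$. If $tL\le(1-\alpha)c$, the bracket in (5) is therefore at most $\alpha\ell(v)$. The bracket in (3) equals $\ell(v)$, so every such $t$ passes the test. This threshold does not depend on $\nu$, so the search terminates and $\inf_\nu\gamma^\nu>0$. Finally, (3) with $t=\gamma$ yields (4) with $\sigma=\alpha c/2$. $\square$

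**Lemma 2** *Under Assumptions X and G, every $\bar x\in\mathcal X$ satisfying (2) is a Fritz John point.*

*Proof* By (2), there are points $w^k\in\mathcal X$ and $u^k\in\tilde{\mathcal X}(w^k)\subseteq\mathcal X$, both tending to $\bar x$, and vectors $\xi_0^k\to\xi_0\in\partial U(\bar x)$ with $-\xi_0^k\in N_{\tilde{\mathcal X}(w^k)}(u^k)$. Consider the convex function

$$
\phi_k(z)\triangleq\max\big\{(\xi_0^k)^T(z-u^k),\ \tilde g_1(z;w^k),\ \dots,\ \tilde g_m(z;w^k)\big\}.
$$

It vanishes at $u^k$. It is nonnegative on $\mathcal K\cap O_x$: the first entry is nonnegative if $z\in\tilde{\mathcal X}(w^k)$, and some other entry is positive if not. So $u^k$ minimizes $\phi_k$ on $\mathcal K\cap O_x$. By (C2) and (C3), there are $\lambda^k\in\Delta$ and $\xi_j^k\in\partial_1\tilde g_j(u^k;w^k)$, $j=1,\dots,m$, such that

$$
\sum_{j=0}^m\lambda_j^k(\xi_j^k)^T(z-u^k)\ge0\quad\forall z\in\mathcal K,\qquad \lambda_j^k\,\tilde g_j(u^k;w^k)=0,\quad j=1,\dots,m. \tag{7}
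$$

The simplex is compact and each $\tilde g_j$ is consistent with $g_j$. Along a subsequence, therefore, $\lambda^k\to\lambda\in\Delta$ and $\xi_j^k\to\xi_j\in\partial g_j(\bar x)$ for $j\ge1$. Since $\tilde g_j(u^k;w^k)\to g_j(\bar x)$, passing to the limit in (7) gives (1). $\square$

*Proof of Theorem 1* Being continuous and coercive on the closed set $\mathcal X$, the function $U$ is bounded below there.

Under (i)–(iii), the series $\sum_\nu\gamma^\nu e^\nu$ converges. Indeed, its terms are at most $a_1b^\nu+3ca_1^2(s^\nu)^2$ under (i), at most $(a_1+3ca_1^2a_2^2)(\gamma^\nu)^2$ under (ii), and zero under (iii). Summing (4) shows that $\{U(x^\nu)\}$ is bounded above, so that $\{x^\nu\}$ is bounded, and that

$$
\sum_\nu\gamma^\nu\|d^\nu\|^2<\infty. \tag{8}
$$

Under (i) and (iii) we have $\inf_\nu\gamma^\nu>0$, so $d^\nu\to0$. Under (ii) we have $\sum_\nu\gamma^\nu=\infty$, so $d^\nu\to0$ along a subsequence.

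Under (iv), $\{U(x^\nu)\}$ is nonincreasing, so it converges and $\{x^\nu\}$ is bounded. By (C1), the vectors $p^\nu\in cx^\nu+\partial H(x^{\nu+1})$ are bounded as well. Thus $e^\nu\to0$, and (4) gives $d^\nu\to0$.

For (a) and (b), it remains to show that $\bar x$ satisfies (2) whenever

$$
x^\nu\to\bar x\quad\text{and}\quad d^\nu\to0\qquad\text{along a common subsequence.} \tag{9}
$$

Along that subsequence $\hat x^\nu\triangleq\hat x(x^\nu)\to\bar x$, because $\varepsilon^\nu\to0$. By (C2), there are $\zeta^\nu\in\partial_1\tilde H(\hat x^\nu;x^\nu)$ with

$$
-\nabla_1\tilde F(\hat x^\nu;x^\nu)-\zeta^\nu\in N_{\tilde{\mathcal X}(x^\nu)}(\hat x^\nu).
$$

Assumption F gives $\nabla_1\tilde F(\hat x^\nu;x^\nu)\to\nabla F(\bar x)$. By consistency, $\zeta^\nu\to\zeta\in\partial H(\bar x)$ along a further subsequence. So $\nabla F(\bar x)+\zeta$ belongs to both $\partial U(\bar x)$ and $-\tilde N(\bar x)$, which is (2).

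Finally, (c) follows from Lemma 2, since the MFCQ excludes $\lambda_0=0$ in (1). $\square$

*Remark 2* The short limit passage from (9) to (2) is the argument of [7, Proposition 1], and (5) appears there as (24). The savings come from two other places.

First, the descent coefficient in [7, (22)] is $\gamma^\nu(c-\gamma^\nu L)$, which vanishes at the endpoint $\gamma^\nu L=c$ allowed by rule (i). Inequality (4) retains a positive coefficient there. Rule (iv) sits exactly at this endpoint once $U$ is split as above, so the separate descent argument of [7, Proposition 4] is no longer needed.

Second, Lemma 2 produces multipliers that exist without any qualification and are bounded by construction. This removes the stability of the MFCQ [7, (32)], the normal cone formula [7, (33)], and the exclusion of unbounded multipliers after [7, (34)].

### 4.3 From one limit point to all with a diminishing step-size

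The preceding proof only requires (9), which is weaker than $d^\nu\to0$. It turns out that (8) and $\sum_\nu\gamma^\nu=\infty$ give (9) at every limit point. This fact about sequences is in [9, Sect. 3], where it is applied to smooth unconstrained problems; we include a proof.

**Theorem 2** *Suppose that Assumptions X, F, H and G hold, and that Algorithm 1 is run with any of the rules (i)–(iv). Then every limit point of $\{x^\nu\}$ satisfies (2) and is a Fritz John point. Those at which the MFCQ holds are KKT points.*

*Proof* By Lemma 2 and the proof of Theorem 1, it suffices to establish (9) under rule (ii) for an arbitrary limit point $\bar x$. If (9) fails, there are $\rho>0$ and $\nu_0$ such that

$$
\nu\ge\nu_0\ \text{ and }\ \|x^\nu-\bar x\|\le\rho\quad\Longrightarrow\quad\|d^\nu\|\ge\rho.
$$

Put

$$
V^\nu\triangleq\|x^\nu-\bar x\|+\frac1\rho\sum_{i\ge\nu}\gamma^i\|d^i\|^2.
$$

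By (8) and the choice of $\bar x$, we have $V^k\le\rho$ for some $k\ge\nu_0$. Whenever $\nu\ge\nu_0$ and $V^\nu\le\rho$, we have $\|d^\nu\|\ge\rho$, and hence

$$
V^{\nu+1}-V^\nu\le\gamma^\nu\|d^\nu\|\,\big(1-\|d^\nu\|/\rho\big)\le0.
$$

By induction, $\|d^\nu\|\ge\rho$ for all $\nu\ge k$. Since $\sum_\nu\gamma^\nu=\infty$, this contradicts (8). $\square$

Theorem 2 does not assert that $\|\hat x(x^\nu)-x^\nu\|\to0$ under (ii), which [7, Proposition 5] proves when $\hat x(\cdot)$ is Hölder continuous. It shows that stationarity of all limit points does not depend on this property. In particular, the sufficient conditions of [7, Proposition 6] can be dropped for that purpose: $H\equiv0$, compactness of $\mathcal X$, additional Lipschitz properties of the approximations, and the MFCQ for all subproblems.

## References

1. Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
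2. Beck, A., Ben-Tal, A., Tetruashvili, L.: A sequential parametric convex approximation method with applications to nonconvex truss topology design problems. J. Glob. Optim. **47**(1), 29–51 (2010)
3. Bolte, J., Pauwels, E.: Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Math. Oper. Res. **41**(2), 442–465 (2016)
4. Bonettini, S., Loris, I., Porta, F., Prato, M.: Variable metric inexact line-search-based methods for nonsmooth optimization. SIAM J. Optim. **26**(2), 891–921 (2016)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Facchinei, F., Kungurtsev, V., Lampariello, L., Scutari, G.: Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity. arXiv:1709.03384 (2017)
7. Facchinei, F., Lampariello, L., Scutari, G.: Feasible methods for nonconvex nonsmooth problems with applications in green communications. Math. Program. **164**, 55–90 (2017)
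8. Jia, Z., Grimmer, B.: First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927 (2022)
9. Khanh, P.D., Mordukhovich, B.S., Tran, D.B.: Inexact reduced gradient methods in nonconvex optimization. arXiv:2204.01806 (2022)
10. Lu, Z.: Sequential convex programming methods for a class of structured nonlinear programming. arXiv:1210.3039 (2012)
11. Marks, B.R., Wright, G.P.: A general inner approximation algorithm for nonconvex mathematical programs. Oper. Res. **26**(4), 681–683 (1978)
12. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
13. Scutari, G., Facchinei, F., Lampariello, L., Song, P.: Parallel and distributed methods for nonconvex optimization. Part I: Theory. arXiv:1410.4754 (2014)
14. Sempere, G.M., de Oliveira, W., Royset, J.O.: A proximal-type method for nonsmooth and nonconvex constrained minimization problems. arXiv:2407.07471 (2024)
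15. Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Math. Program. **117**, 387–423 (2009)
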